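\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bar l}

\begin{document}

\title[Adaptive BvM for compound Poisson processes]{Bernstein--von Mises theorems for compound Poisson processes: adaptation, high frequency sampling and the smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compound Poisson process on the $d$-dimensional torus is sampled $n$ times at spacing $\Delta$, which may be fixed or tend to zero, with $T=n\Delta\to\infty$. For a spike-and-slab wavelet prior on the logarithm of the L\'evy density we prove posterior contraction in supremum norm at the exact minimax rate $(\log T/T)^{s/(2s+d)}$. The H\"older exponent $s>0$ is unknown and may be arbitrarily small. For this prior, and for the truncated prior of Nickl and S\"ohl, we prove a multi-scale Bernstein--von Mises theorem for all weights with $w_l/\sqrt l\to\infty$. If $\Delta\asymp n^{-a}$, it holds uniformly over H\"older classes when $s>\frac d2\frac{1-3a}{1+a}$. Below this value it fails because of a bias in the posterior of the intensity, which we compute. For $d=1$ and fixed $\Delta$, the earlier conditions $s>5/2$ and $w_l/l^4\to\infty$ become $s>1/2$ and $w_l/\sqrt l\to\infty$. A change of link function removes the threshold altogether.
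\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a compound Poisson process is recorded on a time grid, each increment is the sum of an unseen number of jumps. Recovering the L\'evy density $\nu$ from such data is a non-linear inverse problem known as decompounding. Its frequentist theory includes Donsker theorems, information bounds and adaptive estimators \cite{BG03,NR12,Co18a,T15,Co18b}. On the Bayesian side, \cite{GMS15,GMS18} give Hellinger contraction rates for the law of the increments, \cite{GMM20} treats discrete jumps, and \cite{Ng26} obtains the minimax $L^2$-rate for approximate Bayesian computation with known smoothness above $d/2$. Adaptive $L^2$-rates in non-linear problems governed by partial differential equations were recently obtained in \cite{GS26}.

The closest earlier work is that of Nickl and S\"ohl \cite{NS19}. They take $d=1$, fixed $\Delta$, and a uniform wavelet prior for $\log\nu$ truncated according to the known smoothness $s>5/2$. They prove contraction in supremum norm at rate $n^{-s/(2s+1)}(\log n)^{c}$ for any $c>3$, and a Bernstein--von Mises theorem in the multi-scale spaces $\mathcal M_0(w)$ of \cite{CN14} when $w_l/l^4\uparrow\infty$. They raise three questions: whether $s>1/2$ suffices, whether the prior can be made adaptive, and whether there is a high frequency version.

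We answer all three affirmatively, in every dimension, and remove the logarithmic losses in the rate and in the weights. We also find where the theorem stops being true. If the posterior uses about $2^{Jd}$ coefficients, the relevant quantity is $\Delta2^{Jd}/\sqrt T$. The theorem holds when this decays like a power of $T$, and can fail when it does not tend to zero. The obstruction comes from the parametrisation $\nu=e^v$. With a different link, one prior gives both the adaptive minimax rate and the Bernstein--von Mises theorem for arbitrarily small $s$.

The proof in \cite{NS19} expands the likelihood to fifth order around the truth. We study instead the score \emph{at a posterior draw}. Under the posterior it is asymptotically Gaussian for every $s>0$, and an exact identity expresses the estimation error through it. This is modelled on the treatment of $Z$-estimators and maximum likelihood estimators in \cite[Section 3.3]{VW96} and \cite{N07}. A related viewpoint, based on Stein's method and including a divergence correction for prior bias, is developed by Rosa \cite{Ro26}. Critical dimensions in other models appear in \cite{AS14,PS15}.

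Several tools are borrowed. The inversion of the score operator by a deconvolution measure, and the centring, are from \cite{NS19}. The use of Laplace transforms and shifts of the prior follows \cite{CN14,C14,CR15}. Spike-and-slab priors were shown to adapt in supremum norm in \cite{HRS15} for white noise and in \cite{Na22} for log-densities; as in \cite{Na22}, we control finitely many levels by an $L^2$-rate. Leaving the low levels free of spikes is due to Ray \cite{Ra17}.

Section \ref{sec:model} introduces the model and priors, and Section \ref{sec:results} states the results. They are proved in Section \ref{sec:proofs}, apart from three auxiliary statements proved in Sections \ref{sec:L2}--\ref{sec:atoms}.

\section{Model and priors}\label{sec:model}

\subsection{Basic definitions}

Let $I=\mathbb R^d/\mathbb Z^d$. We identify a function on $I$ with the measure having it as Lebesgue density, and write $\mu(g)=\int g\,d\mu$. The H\"older spaces on $I$ are denoted by $C^r$. For $t\in\mathbb R$ and $f\in C(I)$ put
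\[
Q_t(f)=\sum_{j\ge1}\frac{t^{j-1}f^{*j}}{j!},\qquad\text{so that}\qquad \exp_*(tf)=\delta_0+tQ_t(f),\quad Q_0(f)=f,
\]
where $\exp_*$ is the convolution exponential. A compound Poisson process on $I$ with L\'evy density $\nu$ and intensity $\lambda=\int\nu$ is observed at times $\Delta,\dots,n\Delta$. Its increments $X=(X_1,\dots,X_n)$ are independent with law
\[
\PP_\nu=e^{-\Delta\lambda}\exp_*(\Delta\nu).
\]
We allow any $\Delta=\Delta_n\in(0,\bar\Delta]$ with $T=n\Delta\to\infty$, where $\bar\Delta$ is fixed.

The map $\nu\mapsto\PP_\nu$ is injective on $\mathcal V=\{\nu\in C(I):\nu>0,\ \Delta\lambda<\pi\}$. Indeed, the atom at zero determines $\lambda$, so $\PP_\nu$ determines the Fourier coefficients of $\Delta\nu$ modulo $2\pi i$, and these have modulus less than $\pi$. Examples in \cite{NS19} show that some such restriction is needed.

Fix an integer $S>d/2$. Let $\{\psi_{lk}:l\ge-1\}$ be an orthonormal basis of periodised tensor Daubechies wavelets of class $C^S$, with $S$ vanishing moments and $\psi_{-1,0}=1$. Write $\bl=l+2$. The levels $l<j$ span a space $V_j$ of dimension $2^{jd}$, with orthogonal projection $K_j$. Each $\psi_{lk}$ is supported in a cube $I_{lk}$ of side $C_\psi2^{-l}$, where $C_\psi\ge1$ and a cube of side at least one means $I$. At each level these cubes have bounded overlap. For $0\le r\le S$,
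\begin{equation}\label{wav}
\begin{gathered}
\sum_k|\psi_{lk}|\lesssim2^{ld/2},\qquad |\langle g,\psi_{lk}\rangle|\lesssim2^{-l(r+d/2)}\|g\|_{C^r},\\
\|g-K_jg\|_\infty\lesssim2^{-jr}\|g\|_{C^r},\qquad\|K_jg\|_{C^r}\lesssim2^{jr}\|g\|_\infty;
\end{gathered}
\end{equation}
see \cite[Chapter 4]{GN16}.

\subsection{Priors, likelihood and posterior}

Fix $B>0$, $\alpha\ge0$ and weights with
\begin{equation}\label{weights}
2^{-l\alpha}\,\bl^{-3}\lesssim2^{ld/2}a_l\lesssim\bl^{-3}.
\end{equation}
Let $v=\sum_{l<J_1}\sum_k\theta_{lk}\psi_{lk}$ have independent coefficients
\[
\theta_{lk}\sim\begin{cases}U[-Ba_l,Ba_l],&l<J_0,\\ (1-T^{-\kappa})\delta_0+T^{-\kappa}U[-Ba_l,Ba_l],&J_0\le l<J_1.\end{cases}
\]
We consider two choices.

\emph{Truncated prior.} Here $s\in(\alpha,S]$ is known and $J_0=J_1=J$, where
\[(T/\log T)^{1/(2s+d)}\lesssim2^J\lesssim T^{1/(2s+d)}.\]

\emph{Spike-and-slab prior.} Here $\alpha=0$, $2^{J_0}\asymp T^{1/(2S+d+1)}$ and $2^{J_1d}\asymp Te^{-\sqrt{\log T}}$. This prior does not depend on $s$. For its analysis we define $J$ by $2^J\asymp(T/\log T)^{1/(2s+d)}$, so that $J_0\le J\le J_1$ eventually for every $s\in(0,S]$.

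\smallskip
Our main interest is in the \emph{logarithmic link} $\nu=e^v$. The prior of \cite{NS19} is the truncated prior with this link, $d=1$, $2^J\asymp n^{1/(2s+1)}$ and $a_l=2^{-l}(l^2+1)^{-1}$, for which $\alpha=1/2$.

We also treat the \emph{canonical link} $Q_\Delta(\nu)=e^v$, under which the model is an exponential family in $v$. Modelling a transform of the unknown in this way is in the spirit of \cite{KSV24}. Here the prior is conditioned on the existence of a solution $\nu\in\mathcal V$. Since $\nu\mapsto\log Q_\Delta(\nu)$ is continuous and injective on $\mathcal V$, this event is Borel and $\nu$ is a measurable function of $v$.

To handle both links together, let $\sigma=\Delta$ for the logarithmic link and $\sigma=0$ for the canonical link. Set
\[
f_v=e^v,\qquad q_v=Q_\sigma(f_v)=f_v+\sigma b_v,\qquad z_v=1+\Delta\int q_v,\qquad p_v=q_v/z_v,
\]
where $b_v=\sum_{j\ge2}\sigma^{j-2}f_v^{*j}/j!$. One increment has law $P_v=z_v^{-1}\delta_0+\Delta p_v$, and the log-likelihood is
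\[
\ell_n(v)=T\mu_n(\log q_v)-n\log z_v,\qquad\mu_n=\frac1T\sum_{i:X_i\ne0}\delta_{X_i}.
\]
The posterior $\Pi(\cdot|X)$ has density proportional to $e^{\ell_n}$ with respect to the prior $\Pi$.

\begin{assumption}\label{ass}
Let $0<s\le S$, $R>1$ and $0<\gamma<\min(B,1)$ be fixed. The true L\'evy density $\nu_0$, its intensity $\lambda_0$, and the function $v_0=\sum\theta^0_{lk}\psi_{lk}$ corresponding to it under the link satisfy, for large $n$,
\[
\|\nu_0\|_{C^s}\le R,\qquad\nu_0\ge1/R,\qquad\Delta\lambda_0\le\pi-\gamma,\qquad|\theta^0_{lk}|\le(B-\gamma)a_l\quad\text{for all }l,k.
\]
\end{assumption}

We allow $\nu_0$ to depend on $n$, so the results are uniform over this class. The last condition is the interior point condition of \cite{NS19}. For $s>\alpha$ it follows from the others once $B$ is large. The bound on the intensity is required only of the truth, whereas \cite{NS19} imposes it on the whole support of the prior.

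\section{Main results}\label{sec:results}

\subsection{Supremum norm contraction rates}

Put
\[
\tau=\sqrt{\log T/T},\qquad\eps_n=2^{Jd/2}\tau .
\]

\begin{theorem}\label{thm:sup}
There is $\kappa_0$, depending only on the basis, $(a_l)$, $B$ and $\bar\Delta$, with the following property. Let $\kappa\ge\kappa_0$ and let Assumption \ref{ass} hold. For either prior and either link there is a constant $M$ such that
\[
\Pi\big(\|\nu-\nu_0\|_\infty>M\eps_n\,\big|\,X\big)\to0\quad\text{in probability.}
\]
\end{theorem}

For the spike-and-slab prior $\eps_n\asymp(\log T/T)^{s/(2s+d)}$, simultaneously for all $s\in(0,S]$. This is the minimax rate even when all jumps are observed; compare \cite{Co18b}. For the prior of \cite{NS19} we get $n^{-s/(2s+1)}\sqrt{\log n}$ for all $s>1/2$. From now on $\kappa\ge\kappa_0$ is fixed.

\subsection{Information geometry at an arbitrary parameter}

Dropping the index $v$ from $f,q,b$, define an operator on $C(I)$ by
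\begin{equation}\label{A}
A_vh=\frac1q\exp_*(\sigma f)*(fh)=\frac fq\,h+\frac\sigma q\,\big[q*(fh)\big].
\end{equation}
Its inverse is
\begin{equation}\label{Ainv}
A_v^{-1}\phi=\frac1f\exp_*(-\sigma f)*(q\phi)=\Big(1+\frac{\sigma b}f\Big)\phi-\frac\sigma f\,\big[Q_{-\sigma}(f)*(q\phi)\big].
\end{equation}
Define the \emph{score measure} $G_v$ and the information form $\mathcal I_v$ by
\[
G_v(h)=(\mu_n-p_v)(A_vh),\qquad\mathcal I_v(h)=\int(A_vh)^2p_v-\Delta\Big(\int(A_vh)p_v\Big)^2 .
\]

\begin{lemma}\label{lem:score}
For $v,h\in C(I)$ the derivatives of $\ell_n$ in direction $h$ are
\[
\partial_h\ell_n(v)=TG_v(h),\qquad\partial_h^2\ell_n(v)=T\big\{(\mu_n-p_v)(H_vh)-\mathcal I_v(h)\big\},
\]
where $H_vh=A_v(h^2)+\sigma q^{-1}[\exp_*(\sigma f)*(fh)*(fh)]-(A_vh)^2$.
\end{lemma}

\begin{proof}
Termwise differentiation gives $\partial_hq=\exp_*(\sigma f)*(fh)$, hence $\partial_h\log q=A_vh$ and $\partial_h^2\log q=H_vh$. Moreover $\partial_h\log z_v=\Delta p_v(A_vh)$ and $\partial_hp_v=p_v\cdot\{A_vh-\Delta p_v(A_vh)\}$. Insert these in the formula for $\ell_n$.
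\end{proof}

The identity on which the paper rests is, for every $v$,
\begin{equation}\label{key}
(\mu_n-p_v)(\phi)=G_v(A_v^{-1}\phi).
\end{equation}

We pass from $p_v$ to $\nu$ by the convolution logarithm, as in \cite{BG03}. Let $\mathbb A$ be the convolution Banach algebra of measures $\xi=c\delta_0+g$, $g\in C(I)$, with norm $|c|+\|g\|_\infty$. For such $\xi$ and a finite signed measure $\mu$ put $\Lambda_\xi\mu=\xi*\mu-\mu(I)g$. Write $p_0=p_{v_0}$, and let
\[\pi_0=e^{\Delta\lambda_0}\exp_*(-\Delta\nu_0)=e^{\Delta\lambda_0}\delta_0+g_0\]
be the inverse of $\PP_{\nu_0}$ in $\mathbb A$.

\begin{lemma}\label{lem:link}
Under Assumption \ref{ass} there is $c>0$ such that every $v\in C(I)$ with $\|v-v_0\|_\infty\le c$ corresponds under the link to some $\nu\in\mathcal V$, and
\[
\nu-\nu_0=\Lambda_\xi(p_v-p_0)\quad\text{for some $\xi\in\mathbb A$ with}\quad\|\xi-\pi_0\|_{\mathbb A}\lesssim\|v-v_0\|_\infty .
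\]
In particular $\|\nu-\nu_0\|_\infty\lesssim\|v-v_0\|_\infty$.
\end{lemma}

\begin{proof}
The measure $\zeta=\Delta^{-1}(P_v-P_{v_0})=(p_v-p_0)-\delta_0\int(p_v-p_0)$ has mass zero and $\|\zeta\|_{\mathbb A}\lesssim\|v-v_0\|_\infty$. Also $\|\pi_0\|_{\mathbb A}\lesssim1$. For small $c$ the series
\[\xi=\pi_0*\sum_{j\ge0}\frac{(-\Delta\pi_0*\zeta)^{*j}}{j+1}\]
converges and satisfies the stated bound. Since $\Delta\xi*\zeta$ is the logarithmic series of $\delta_0+\Delta\pi_0*\zeta=\pi_0*P_v$, we have $\exp_*(\Delta\xi*\zeta)=\pi_0*P_v$. As $\xi*\zeta$ has mass zero, it equals $g-\delta_0\int g$ with $g=\Lambda_\xi(p_v-p_0)$. Thus $\PP_{\nu_0+g}=P_v$, and $\nu_0+g\in\mathcal V$ for small $c$. This proves the claim for the canonical link. For the logarithmic link also $e^v\in\mathcal V$, so $e^v=\nu_0+g$ by injectivity.
\end{proof}

For $\phi\in C(I)$ define
\[
\Gamma\phi(x)=\int(\phi1_{\{0\}^c})(x+y)\,\pi_0(dy),\qquad\tilde\phi(x)=\int\phi(x+y)\,\pi_0(dy)-\int\phi g_0 .
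\]
Then $(\Lambda_{\pi_0}\mu)(\phi)=\mu(\tilde\phi)$. The function $\Gamma\phi$ has mean zero under $\PP_{\nu_0}$ and differs from $\tilde\phi1_{\{0\}^c}$ by a constant. With $N_n=\mu_n-p_0$ we therefore have
\begin{equation}\label{infl}
\frac1T\sum_{i=1}^n\Gamma\phi(X_i)=N_n(\tilde\phi),\qquad
\Sigma_n(\phi):=\frac1\Delta\int(\Gamma\phi)^2d\PP_{\nu_0}=\mathcal I_{v_0}(A_{v_0}^{-1}\tilde\phi)\lesssim\|\phi\|_2^2 .
\end{equation}
By Lemma \ref{lem:link}, the derivative of $v\mapsto\langle\nu,\phi\rangle$ at $v_0$ is $h\mapsto\int\tilde\phi\,\partial_hp_v$. Its representer for the form $\mathcal I_{v_0}$ is $A_{v_0}^{-1}\tilde\phi$. So $\Sigma_n(\phi)$ is the information bound at rate $\sqrt T$, in agreement with \cite{T15,NS19}. For fixed $\nu_0$ it is continuous in $\Delta$ and tends to $\int\phi^2\nu_0$ as $\Delta\to0$.

\subsection{An adaptive multi-scale Bernstein--von Mises theorem}

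For positive weights $w=(w_l)$ let $\mathcal M_0(w)$ be the separable Banach space of arrays $x=(x_{lk})$ with $\max_k|x_{lk}|/w_l\to0$, normed by $\sup_{l,k}|x_{lk}|/w_l$. Functions are identified with their wavelet coefficients. We write $d_{BL}$ for the bounded Lipschitz distance between laws. The centring is
\[
\hat\nu_{lk}=\langle\nu_0,\psi_{lk}\rangle+\frac1T\sum_{i=1}^n\Gamma\psi_{lk}(X_i)\quad(l<J),\qquad\hat\nu_{lk}=0\quad(l\ge J).
\]
Let $\mathcal N_n$ be the law of the centred Gaussian array with covariance form $\Sigma_n$, and put
\[
\beta_n=\Delta\,2^{Jd}/\sqrt T .
\]

\begin{theorem}\label{thm:bvm}
Let Assumption \ref{ass} hold and take either prior. Suppose that
\begin{itemize}
\item[(i)] the link is logarithmic and $\beta_n=O(T^{-c})$ for some $c>0$, or
\item[(ii)] the link is canonical.
\end{itemize}
Then for every $w$ with $w_l/\sqrt l\to\infty$, in the space $\mathcal M_0(w)$,
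\begin{equation}\label{bvm}
d_{BL}\Big(\mathcal L\big(\sqrt T(\nu-\hat\nu)\,\big|\,X\big),\,\mathcal N_n\Big)\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

The condition on $\beta_n$ holds for every sampling scheme if $s>d/2$, and for every $s>0$ if $n\Delta^3=O(1)$. The condition on $w$ is the one used for direct models in \cite{CN14}; already for white noise it cannot be relaxed to $w_l=\sqrt{\bl}$.

\subsection{Functionals of the L\'evy measure and the smoothness threshold}

Let $\tilde\nu_{lk}$ be a posterior median of $\langle\nu,\psi_{lk}\rangle$ for $l<J_1$, and $\tilde\nu_{lk}=0$ otherwise.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:bvm}, \eqref{bvm} also holds with $\tilde\nu$ in place of $\hat\nu$. If $\nu_0$ is fixed and $\Delta_n$ converges, then $\mathcal N_n$ has a weak limit $\mathcal N$, and $\sqrt T(\tilde\nu-\nu_0)\to\mathcal N$ in law.

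In that case let $\Phi$ be a bounded linear map from $\mathcal M_0(w)$ into a separable Banach space, not $\mathcal N$-almost surely zero. The ball around $\Phi\tilde\nu$ whose radius is the posterior $u$-quantile of $\|\Phi\nu-\Phi\tilde\nu\|$, $0<u<1$, contains $\Phi\nu_0$ with probability tending to $u$.
\end{corollary}

This applies to the intensity $\lambda=\langle\nu,\psi_{-1,0}\rangle$. For $d=1$ it gives credible bands for $t\mapsto\int_0^t\nu$, because integration is bounded from $\mathcal M_0(w)$ to $C[0,1]$ when $\sum_l2^{-l/2}w_l<\infty$ \cite[proof of Theorem 4]{CN14}.

The next theorem shows that a condition on $\beta_n$ is necessary. Write $\hat\lambda=\hat\nu_{-1,0}$, and $|v|_0$ for the number of non-zero coefficients of $v$. Let $\bP$ be the joint law of the data and a posterior draw. We say that a real variable $Y_n$ is \emph{conditionally asymptotically} $N(0,s_n^2)$ if $d_{BL}(\mathcal L(Y_n|X),N(0,s_n^2))\to0$ in probability.

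\begin{theorem}\label{thm:fail}
Take the logarithmic link and $\bar\Delta<\pi-\gamma$. The following holds for the truncated prior with $\nu_0\equiv1$, and for the spike-and-slab prior with a suitable sequence $\nu_0=\nu_{0,n}$ satisfying Assumption \ref{ass}. With $\bP$-probability tending to one, $|v|_0\asymp2^{Jd}$, and
\begin{equation}\label{bias}
\sqrt T(\lambda-\hat\lambda)=Y_n+\frac{1-(1-\Delta)e^\Delta}{\Delta}\,\frac{|v|_0}{\sqrt T}+o_{\bP}(1+\beta_n),
\end{equation}
where $Y_n$ is conditionally asymptotically $N(0,(e^\Delta-1)/\Delta)$. If $\beta_n\not\to0$, then \eqref{bvm} fails for every $w$. If $\beta_n\to\infty$, then $\Pi(\lambda>\lambda_0+K/\sqrt T\,|X)\to1$ in probability for every $K$.
\end{theorem}

In the last case, equal-tailed credible intervals for $\lambda$ have coverage tending to zero. For $\Delta\asymp n^{-a}$, $0\le a<1$, and $2^J\asymp T^{1/(2s+d)}$, the sequence $\beta_n$ is of order $n$ to the power $-a+(1-a)(d-2s)/(4s+2d)$. This exponent vanishes at
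\[
s_*=\frac d2\cdot\frac{1-3a}{1+a}.
\]
Hence for the logarithmic link and both priors, \eqref{bvm} holds uniformly under Assumption \ref{ass} if $s>s_*$, and does not if $s<s_*$. For the truncated prior with $2^J\asymp T^{1/(2s+d)}$ it also fails at $s=s_*$.

\subsection{Concluding remarks}

\textbf{Scope of the negative result.} Theorem \ref{thm:fail} assumes $\alpha<s$. For $s\le1/2$ it therefore concerns wider boxes than that of \cite{NS19}, which forces regularity $1/2$ on the truth. For the spike-and-slab prior it disproves uniformity, and makes no claim at a fixed truth. The case in which $\beta_n\to0$ more slowly than any power of $T$ is not decided here.

\smallskip
\textbf{Other priors and domains.} As in \cite{NS19}, we use periodicity and bounded coefficients. Our adaptation needs no self-similarity condition, but we do not treat the hyperprior on $J$ suggested there.

\section{Proofs of the main theorems}\label{sec:proofs}

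Throughout, $n$ is large and Assumption \ref{ass} holds, so $\|v_0\|_{C^s}\lesssim1$. Constants never depend on $n,\nu_0,v,l,k$. A constant is \emph{structural} if it depends only on the basis, $(a_l)$, $B$ and $\bar\Delta$. We work with the unconditioned product prior for $v$; Section \ref{sec:sup} shows that this is legitimate. Let
\[
\Theta=\Big\{\sum_{l,k}\theta_{lk}\psi_{lk}:|\theta_{lk}|\le Ba_l\Big\},\qquad\Theta_n=\Theta\cap V_{J_1},\qquad v_*=K_Jv_0\in\Theta_n .
\]
For both priors there are at most $T$ coefficients, and
\begin{equation}\label{orders}
J_0\asymp J\asymp\log T,\qquad\|v_*-v_0\|_\infty\lesssim2^{-Js}\lesssim\eps_n\lesssim2^{-Js}\sqrt{\log T}.
\end{equation}
The letter $r$ always denotes a non-integer in $(d/2,S)$.

\subsection{Preliminary estimates}\label{sec:prelim}

Besides $\|\cdot\|_{C^r}$ we use the norms
\[
\|g\|_\omega=\|g\|_\infty+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)},\qquad\|g\|_{\nabla}=\|g\|_\infty+2^{-J_1}\|\nabla g\|_\infty,
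\]
where $\omega(t)=\log^{-2}(e+1/t)$. If $v\in\Theta$ and $|x-y|\le2^{-j}$, then \eqref{wav} and \eqref{weights} give
\[|v(x)-v(y)|\lesssim\sum_{l\le j}\bl^{-3}2^{l-j}+\sum_{l>j}\bl^{-3}\lesssim(j+2)^{-2}.\]
So $\Theta$ is bounded for $\|\cdot\|_\omega$. On $V_{J_1}$ we have $\|\cdot\|_\nabla\lesssim\|\cdot\|_\infty$.

Each of the three norms satisfies
\begin{equation}\label{tame}
\|gh\|\lesssim\|g\|_\infty\|h\|+\|g\|\|h\|_\infty,\qquad\|g*\mu\|\le\|g\|\,|\mu|(I),\qquad\|F(g)\|\lesssim1+\|g\|,
\end{equation}
the last for $F$ smooth on a fixed compact interval containing the range of $g$. For $C^r$ see \cite[Appendix A]{H76}. Consequently, for $v\in\Theta$ the functions
\begin{equation}\label{list}
f_v,\quad1/f_v,\quad q_v,\quad1/q_v,\quad b_v,\quad Q_{-\sigma}(f_v)
\end{equation}
are uniformly bounded and have norm $\lesssim1+\|v\|$. They are Lipschitz functions of $v$, for the same norm, on norm-bounded subsets of $\Theta$. We also have the pointwise bounds
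\begin{equation}\label{point}
|A_vh|\lesssim|h|+\|h\|_1,\qquad|H_vh|\lesssim h^2+\|h\|_2^2 .
\end{equation}

For a bounded function $g$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
|N_n(g)|\lesssim\|g\|_2\sqrt{x/T}+\|g\|_\infty\,x/T .
\end{equation}
Put $\eta=\log^{-2}T$. Let $J_2$ be minimal with $2^{J_2}\ge2^{J_1}/\eta$, and $J_3$ maximal with $2^{J_3d}\le T/\log T$. Then $J_1\le J_2\le J_3$ and $2^{J_2d/2}\tau=o(\eta)$. By \eqref{bern} with $x=2\log T$ and a union bound, the following hold on an event $\Omega_n$ of probability tending to one:
\begin{align}
\mu_n(U)&\lesssim|U|&&\text{for all dyadic cubes $U$ of side }2^{-J_3},\label{N1}\\
|N_n(U)|&\le\eta|U|&&\text{for all dyadic cubes $U$ of side }2^{-J_2},\label{N2}\\
|N_n(A_{v_*}\psi_{lk})|&\lesssim\tau&&\text{for all }l<J_1\text{ and all }k.\label{N3}
\end{align}
The constants in \eqref{point}--\eqref{N3} are structural. From now on we work on $\Omega_n$. Lemma \ref{lem:score}, \eqref{point} and \eqref{N1} give, for $v,v'\in\Theta$ and $l<J_3$,
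\begin{equation}\label{curv}
|\ell_n(v)-\ell_n(v')|\lesssim T\|v-v'\|_\infty,\qquad|\partial_h^2\ell_n(v)|\lesssim T\|h\|_\infty^2,\qquad|\partial^2_{\psi_{lk}}\ell_n(v)|\lesssim T .
\end{equation}

Finally we need a multi-scale norm that is compatible with products and convolutions. We define it through rescaled test functions, as is done for H\"older spaces of negative order, for instance in \cite{Ha14}. An \emph{$l$-atom} is a function $\phi$ supported in a cube of side $C_\psi2^{-l}$ with $\|\phi\|_\infty\le2^{ld/2}$ and $\|\phi\|_{C^r}\le2^{l(r+d/2)}$. For a finite signed measure $\mu$ set
\[
\|\mu\|_{n,r}=\max_{-1\le l<J_3}\sqrt{T/\bl}\ \sup\{|\mu(\phi)|:\phi\text{ an $l$-atom}\}.
\]

\begin{lemma}\label{lem:atoms}
(a) For $l<J_3$, $g\in C^r$ and $\xi\in\mathbb A$,
\begin{gather*}
|\mu(\psi_{lk})|\lesssim\|\mu\|_{n,r}\sqrt{\bl/T},\qquad\sqrt T|\mu(g)|\lesssim\|\mu\|_{n,r}\|g\|_{C^r},\\
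\|\Lambda_\xi\mu\|_{n,r}\lesssim\|\xi\|_{\mathbb A}\|\mu\|_{n,r}.
\end{gather*}
(b) Suppose $|\mu(\psi_{lk})|\le K\sqrt{\bl/T}$ for all $l<J_3$ and $k$, and $|\mu|(U)\le K|U|$ for all dyadic cubes of side $2^{-J_3}$. Then $\|\mu\|_{n,r}\lesssim K$.
\end{lemma}

The proof is in Section \ref{sec:atoms}. Apply \eqref{bern} with $g=\psi_{lk}$ and $x=K\bl$ for large $K$, noting that $2^{ld}\bl\lesssim T$ for $l<J_3$. A union bound, \eqref{N1} and part (b) give
\begin{equation}\label{Nnorm}
\|N_n\|_{n,r}=O_{\bP}(1).
\end{equation}

\subsection{Localisation of the posterior and proof of Theorem \ref{thm:sup}}\label{sec:sup}

The next two propositions are proved in Sections \ref{sec:L2} and \ref{sec:diag}. The first controls the coarse levels. The second says that the score is almost diagonal at fine levels, uniformly over the support of the prior.

\begin{proposition}\label{prop:L2}
If $\kappa\ge4$, then $\Pi(\|v-v_0\|_2>M'\eps_n|X)\to0$ in probability for some constant $M'$.
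\end{proposition}

\begin{proposition}\label{prop:diag}
Put $\rho(v)=\|v-v_0\|_\infty+\|v_*-v_0\|_\infty$. There are structural constants $0<c<C$ such that on $\Omega_n$, for all $v\in\Theta_n$, $0\le l<J_1$ and $k$, some $m\in[c,C]$ satisfies
\[
\big|G_v(\psi_{lk})+m(\theta_{lk}-\theta^0_{lk})\big|\le C\tau+C2^{-ld/2}\,\bl^{-2}\rho(v).
\]
\end{proposition}

\emph{Step 1: one coordinate at a time.} Fix $l<J_1$ and $k$. Let $v^t$ be $v$ with $\theta_{lk}$ replaced by $t\in[-Ba_l,Ba_l]$, and put $F(t)=\ell_n(v^t)/T$. Given the other coordinates, the posterior of $\theta_{lk}$ has density proportional to $e^{TF}$ with respect to its prior. We claim that outside a set of conditional probability $O(T^{-2})$,
\begin{align}
F(\theta_{lk})&\ge\max F-(\kappa+4)\tau^2,\label{nearmax}\\
F(\theta_{lk})&\ge F(0)+(\kappa-2)\tau^2\qquad\text{if $l\ge J_0$ and $\theta_{lk}\ne0$.}\label{active}
\end{align}
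By \eqref{curv}, $TF$ has Lipschitz constant $O(T^{3/2})$. Hence $TF\ge\max TF-1$ within distance $T^{-2}$ of a maximiser, and this set has prior mass $\gtrsim T^{-\kappa-2}$. Since $T\tau^2=\log T$, \eqref{nearmax} fails with probability $\lesssim T^{-\kappa-4}T^{\kappa+2}$. Comparison with the atom at zero shows that \eqref{active} fails with probability at most $T^{-\kappa}T^{\kappa-2}/(1-T^{-\kappa})$. This proves the claim. With posterior probability $1-O(1/T)$, both inequalities hold for all $l<J_1$ and $k$ at once. Fix such a $v$.

\emph{Step 2: thresholding.} Put $e_l=2^{-ld/2}\bl^{-2}\rho(v)$ and $x=t-\theta_{lk}^0$. By \eqref{wav}, $\rho(v^t)\lesssim\rho(v)+2^{ld/2}|x|$. Proposition \ref{prop:diag} applied to $v^t$ gives
\[
|F'(t)+m(t)x|\lesssim\tau+e_l+\bl^{-2}|x|,\qquad m(t)\in[c,C].
\]
For $l$ at least a structural $L_0$, the last term on the right contributes at most $c|x|/2$. Integration then yields, with new structural constants,
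\begin{equation}\label{quad}
-Cx^2-C(\tau+e_l)^2\le F(t)-F(\theta^0_{lk})\le-cx^2+C(\tau+e_l)^2 .
\end{equation}
Together with \eqref{nearmax} this gives
\begin{equation}\label{coord}
|\theta_{lk}-\theta^0_{lk}|\lesssim\tau+e_l,\qquad L_0\le l<J_1 .
\end{equation}
If $l\ge J_0$ and $\theta_{lk}\ne0$, then \eqref{active} and \eqref{quad} give $(\kappa-2)\tau^2\le C_1\{\tau^2+e_l^2+(\theta^0_{lk})^2\}$ with $C_1$ structural. Set $\kappa_0=4+2C_1$. For $\kappa\ge\kappa_0$ we conclude that
\begin{equation}\label{thresh}
l\ge J_0,\ \theta_{lk}\ne0\quad\Longrightarrow\quad\tau\le e_l+|\theta^0_{lk}| .
\end{equation}
By \eqref{coord} and \eqref{thresh}, $|\theta_{lk}-\theta^0_{lk}|\lesssim|\theta^0_{lk}|+e_l$ for all $l\ge J_0$, whether or not $\theta_{lk}$ vanishes.

\emph{Step 3: summation.} Use this bound for $l\ge J$, and \eqref{coord} for $L\le l<J$, where $L\ge L_0$ is fixed. By \eqref{wav},
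\[
\|v-v_0\|_\infty\le C_L\|v-v_0\|_2+C\sum_{l<J}2^{ld/2}\tau+C\sum_{l\ge J}2^{-ls}+C\rho(v)\sum_{l\ge L}\bl^{-2},
\]
with $C$ independent of $L$. Choose $L$ so that the last term is at most $\rho(v)/2$. By \eqref{orders}, $\|v-v_0\|_\infty\lesssim\|v-v_0\|_2+\eps_n$. Proposition \ref{prop:L2} now gives $\rho(v)\lesssim\eps_n$ with $\bP$-probability tending to one. If moreover $l\ge J$ and $\theta_{lk}\neq0$, then \eqref{thresh} gives $\tau\lesssim2^{-ld/2}\eps_n=2^{(J-l)d/2}\tau$, so $l-J$ is bounded.

Hence there are constants $M$ and $j_0$ such that the non-random sets
\[
D_n(M)=\{v\in\Theta_n\cap V_{J+j_0}:\|v-v_0\|_\infty\le M\eps_n\}
\]
satisfy
\begin{equation}\label{Dn}
\Pi(D_n(M/2)|X)\to1\quad\text{in probability.}
\end{equation}
Write $D_n=D_n(M)$, and enlarge $M$ so that $v_*\in D_n$. By Lemma \ref{lem:link}, every $v\in D_n$ corresponds to some $\nu\in\mathcal V$ with $\|\nu-\nu_0\|_\infty\lesssim\eps_n$. In particular, the conditioning used for the canonical link is well defined and changes the posterior by $o_{\bP}(1)$ in total variation. This proves Theorem \ref{thm:sup}.\qed

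\smallskip
We record two properties of $D_n$. By \eqref{weights}, \eqref{orders} and $\alpha<s$,
\begin{equation}\label{interior}
|\theta_{lk}-\theta^0_{lk}|\lesssim2^{-ld/2}\eps_n=o(a_l)\quad\text{uniformly in $v\in D_n$, $l<J_1$ and $k$.}
\end{equation}
As $\tau\le2^{-ld/2}\eps_n$ for $l<J$, coordinates at these levels can be moved by $O(\tau)$ without leaving $\Theta_n$. Secondly, \eqref{wav} gives
\begin{equation}\label{Cr}
\|v_*\|_{C^r}\lesssim\sum_{l<J}2^{l(r-s)},\qquad\sup_{v\in D_n}\|v-v_*\|_{C^r}\lesssim2^{Jr}\eps_n\lesssim2^{J(r-s)}\sqrt{\log T}.
\end{equation}

\subsection{Change of measure and the posterior law of the score}

No condition on $\beta_n$ is needed in this subsection.

\begin{proposition}\label{prop:score}
(a) For every $r$ we have $\|G_v\|_{n,r}=O_{\bP}(1)$.

(b) If $(h_n)$ is a non-random bounded sequence in some $C^r$, then $\sqrt TG_v(h_n)$ is conditionally asymptotically $N(0,\mathcal I_{v_0}(h_n))$.
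\end{proposition}

\begin{proof}
The prior is uniform in the coordinates with $l<J_0$. So if $h\in V_{J_0}$ and $D_n+h/\sqrt T\subset\Theta_n$, then
\begin{equation}\label{shift}
\int_{D_n}e^{\ell_n(v+h/\sqrt T)-\ell_n(v)}\,d\Pi(v|X)=\Pi\big(D_n+h/\sqrt T\,\big|\,X\big)\le1 .
\end{equation}

(a) By \eqref{point} and \eqref{N1}, $|G_v|(U)\lesssim|U|$ for dyadic cubes of side $2^{-J_3}$. By Lemma \ref{lem:atoms}(b) it suffices to show that the maximum of $\sqrt{T/\bl}\,|G_v(\psi_{lk})|$ over $l<J_3$ and $k$ is $O_{\bP}(1)$. We may assume $v\in D_n$.

\emph{Levels $l<J_0$.} Take $h=\pm\sqrt{\bl}\,\psi_{lk}$ in \eqref{shift}, which \eqref{interior} permits. By Taylor's formula and \eqref{curv}, the exponent is at least $\pm\sqrt{\bl T}\,G_v(\psi_{lk})-C\bl$. Markov's inequality gives
\[
\Pi\big(v\in D_n:|G_v(\psi_{lk})|>K\sqrt{\bl/T}\,\big|\,X\big)\le2e^{(C-K)\bl}.
\]
There are $O(2^{ld})$ indices $k$, so the sum over $l$ and $k$ tends to zero as $K\to\infty$, uniformly in $n$.

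\emph{Levels $J_0\le l<J$.} Here $v\pm\tau\psi_{lk}\in\Theta_n$. By \eqref{nearmax} and \eqref{curv}, with posterior probability $1-O(1/T)$ we have $\pm\tau G_v(\psi_{lk})-C\tau^2\le(\kappa+4)\tau^2$ for all these $l,k$. Thus $|G_v(\psi_{lk})|\lesssim\tau\lesssim\sqrt{\bl/T}$, by \eqref{orders}.

\emph{Levels $J\le l<J_3$.} Write $G_v(\psi_{lk})=N_n(A_v\psi_{lk})-\int(p_v-p_0)A_v\psi_{lk}$. By \eqref{point} the integral is $O(\eps_n2^{-ld/2})=O(\tau)$. For the first term choose any $r<s+d/2$. Then $\|v\|_{C^r}\lesssim2^{Jd/2}$ by \eqref{Cr}. By \eqref{tame} and \eqref{list}, the two summands of $A_v\psi_{lk}$ in \eqref{A} have $C^r$-norms
\[
\lesssim2^{l(r+d/2)}+2^{Jd/2}2^{ld/2}\lesssim2^{l(r+d/2)}\qquad\text{and}\qquad\lesssim2^{Jd/2}\|\psi_{lk}\|_1\lesssim1 .
\]
The first summand is therefore a bounded multiple of an $l$-atom. Hence $|N_n(A_v\psi_{lk})|\lesssim\|N_n\|_{n,r}\sqrt{\bl/T}$, and \eqref{Nnorm} completes the proof of (a).

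(b) Suppose first that $h=h_n$ is bounded in a fixed $V_L$. Take $r<s+d/2$ as above. Uniformly over $v\in D_n(2M)$ we have $\|H_vh\|_\infty\lesssim1$ and $\|H_vh\|_{C^r}\lesssim2^{Jd/2}$, so
\[
|(\mu_n-p_v)(H_vh)|\lesssim\|N_n\|_{n,r}2^{Jd/2}T^{-1/2}+\eps_n=o_{\bP}(1).
\]
Also $\mathcal I_v(h)=\mathcal I_{v_0}(h)+O(\eps_n)$. By Lemma \ref{lem:score}, the exponent in \eqref{shift} equals $\sqrt TG_v(h)-\frac12\mathcal I_{v_0}(h)+o_{\bP}(1)$, uniformly over $D_n$. By \eqref{interior} and $T^{-1/2}=o(\eps_n)$,
\[D_n(M/2)\subset D_n+h/\sqrt T\subset\Theta_n,\]
so the probability in \eqref{shift} tends to one. Replacing $h$ by $th$, we obtain for every $t\in\mathbb R$
\[
\int_{D_n}e^{t\sqrt TG_v(h)}\,d\Pi(v|X)=e^{t^2\mathcal I_{v_0}(h)/2}\,(1+o_{\bP}(1)).
\]
Every subsequence has a further subsequence along which $\mathcal I_{v_0}(h)$ converges and the error tends to zero almost surely for all rational $t$. The continuity theorem for Laplace transforms and \eqref{Dn} give the claim.

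For a general bounded sequence in $C^r$, take a non-integer $r'\in(d/2,r)$. By \eqref{wav}, $\|h_n-K_Lh_n\|_{C^{r'}}\lesssim2^{-L(r-r')}$. Hence
\[
\sqrt T|G_v(h_n-K_Lh_n)|\lesssim2^{-L(r-r')}\|G_v\|_{n,r'},\qquad|\mathcal I_{v_0}(h_n)-\mathcal I_{v_0}(K_Lh_n)|\lesssim2^{-Lr}.
\]
Use (a), and let first $n$ and then $L$ tend to infinity.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:bvm} and Corollary \ref{cor}}

\emph{Step 1: the inverse operator.} We can choose $r$ so that, uniformly over $v\in D_n$,
\begin{equation}\label{opconv}
\sigma\|v\|_{C^r}\lesssim1,\qquad\|A_v^{-1}-A_{v_*}^{-1}\|_{C^r\to C^r}\to0 .
\end{equation}
If $s>d/2$, take $r<s$. By \eqref{Cr}, $v_*$ is bounded in $C^r$ and $\|v-v_*\|_{C^r}\to0$. Then \eqref{opconv} follows from \eqref{Ainv} and the Lipschitz property of \eqref{list}. If $s\le d/2$, then \eqref{Cr} and \eqref{orders} give
\[
\sigma(1+\|v\|_{C^r})\lesssim\sigma2^{Jr}\eps_n=\frac\sigma\Delta\,\beta_n\,2^{J(r-d/2)}\sqrt{\log T}.
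\]
This is zero in case (ii), and tends to zero in case (i) for $r$ close to $d/2$. By \eqref{Ainv}, both operators in \eqref{opconv} then tend to the identity.

\emph{Step 2: linearisation.} By \eqref{Ainv} and \eqref{opconv}, $A_v^{-1}$ maps an $l$-atom to a bounded multiple of an $l$-atom plus a function bounded in $C^r$. So \eqref{key} and Proposition \ref{prop:score}(a) give $\|\mu_n-p_v\|_{n,r}=O_{\bP}(1)$. By \eqref{Nnorm}, also $\|p_v-p_0\|_{n,r}=O_{\bP}(1)$. Lemma \ref{lem:link} gives
\begin{equation}\label{lin}
\nu-\nu_0-\Lambda_{\pi_0}N_n=-\Lambda_{\pi_0}(\mu_n-p_v)+\Lambda_{\xi-\pi_0}(p_v-p_0).
\end{equation}
By Lemma \ref{lem:atoms}(a), the terms on the right have $\|\cdot\|_{n,r}$-norms $O_{\bP}(1)$ and $O_{\bP}(\eps_n)$. By \eqref{infl}, the left side has the same coefficients as $\nu-\hat\nu$ for $l<J$.

\emph{Step 3: tightness.} Let $Z=\sqrt T(\nu-\hat\nu)$. For $l\ge J$ and $v\in D_n$,
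\begin{equation}\label{tail}
|Z_{lk}|\lesssim\sqrt T\big(2^{-ld/2}\eps_n+2^{-l(s+d/2)}\big)\lesssim\sqrt{\log T}\lesssim\sqrt{\bl}.
\end{equation}
Together with Step 2 this shows
\begin{equation}\label{tight}
\sup_{l,k}|Z_{lk}|/\sqrt{\bl}=O_{\bP}(1).
\end{equation}
The same bound holds for $Z\sim\mathcal N_n$, by a union bound and \eqref{infl}. If the supremum in \eqref{tight} is at most $K$, then deleting the levels $l\ge L$ changes $Z$ by at most $K\sup_{l\ge L}\sqrt{\bl}/w_l$ in norm. This tends to zero as $L\to\infty$. Hence $\mathcal N_n$ is a law on $\mathcal M_0(w)$, and it suffices to prove \eqref{bvm} for finitely many coordinates.

\emph{Step 4: finite-dimensional laws.} Fix $L$ and $\phi\in V_L$. Then $\tilde\phi$ and $h_n=A_{v_*}^{-1}\tilde\phi$ are non-random and bounded in $C^r$. By \eqref{lin}, \eqref{key}, \eqref{opconv} and Proposition \ref{prop:score}(a),
\[
\langle Z,\phi\rangle=-\sqrt TG_v(A_v^{-1}\tilde\phi)+o_{\bP}(1)=-\sqrt TG_v(h_n)+o_{\bP}(1).
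\]
Since $\|v_*-v_0\|_\infty\to0$, \eqref{infl} gives $\mathcal I_{v_0}(h_n)=\Sigma_n(\phi)+o(1)$. By Proposition \ref{prop:score}(b), $\langle Z,\phi\rangle$ is conditionally asymptotically $N(0,\Sigma_n(\phi))$. The Cram\'er--Wold device, applied along subsequences on which $\Sigma_n$ converges on $V_L$, finishes the proof of Theorem \ref{thm:bvm}.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
For $l<J_1$, $\sqrt T(\tilde\nu-\hat\nu)_{lk}$ is a posterior median of $Z_{lk}$, and for $l\ge J_1$ it is zero. Whenever $\sup|Z_{lk}|/\sqrt{\bl}\le K$ has posterior probability above $1/2$, all these medians obey the same bound. Each fixed median tends to zero by \eqref{bvm}. Hence $\sqrt T(\tilde\nu-\hat\nu)\to0$ in $\mathcal M_0(w)$, in probability.

For fixed $\nu_0$ and convergent $\Delta_n$ the forms $\Sigma_n$ converge, so $\mathcal N_n\to\mathcal N$ by Step 3. The array $\sqrt T(\hat\nu-\nu_0)$ satisfies \eqref{tight}, by \eqref{Nnorm}, Lemma \ref{lem:atoms}(a) and the estimate in \eqref{tail}. Its finite-dimensional laws converge by \eqref{infl} and Lindeberg's theorem. This gives the second claim.

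The norm of a non-zero centred Gaussian variable in a separable Banach space has a continuous distribution function. Let $\Psi$ be that of $\|\Phi Z\|$ for $Z\sim\mathcal N$. The radius $R_n$ of the ball satisfies $\Psi(\sqrt TR_n)\to u$ in probability, and $\Psi(\sqrt T\|\Phi\tilde\nu-\Phi\nu_0\|)$ is asymptotically uniform on $[0,1]$. The last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}

\emph{Step 1: the truth.} For the truncated prior, $v_0=0$ and $|v|_0=2^{Jd}$ almost surely. For the spike-and-slab prior take
\[v_0=c\,2^{-j(s+d/2)}\sum_k\psi_{jk},\qquad j=J-j_1 .\]
By \eqref{wav}, $\|v_0\|_{C^s}\lesssim c$ and $\|v_0\|_\infty\to0$. So Assumption \ref{ass} holds for a small fixed $c>0$ and any fixed $j_1$. Recall that $\eps_n\asymp2^{-Js}$ for this prior, and that $M$ does not depend on $\nu_0$. Choose $j_1$ so large that $c2^{-j(s+d/2)}>M\eps_n\|\psi_{jk}\|_1$. Then no coefficient of $v\in D_n$ at level $j$ vanishes. In both cases, almost surely on $D_n$,
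\[
|v|_0\asymp2^{Jd},\qquad\|v\|_\infty\lesssim\eps_n,\qquad\lambda=1+O(\eps_n),\qquad\lambda_0=1+O(\eps_n).
\]

\emph{Step 2: dilation.} As in \eqref{interior}, the coefficients of $v\in D_n$ are $o(a_l)$, so $(1+t)D_n\subset\Theta_n$ for $|t|\le1/2$. On vectors with a given set of non-zero coordinates, the prior is a multiple of Lebesgue measure. A change of variables gives
\[
\int_{D_n}e^{\ell_n((1+t)v)-\ell_n(v)}(1+t)^{|v|_0}\,d\Pi(v|X)=\Pi\big((1+t)D_n\,\big|\,X\big)\le1 .
\]
By \eqref{curv} and $|v|_0\lesssim T\eps_n^2$, the integrand is at least $\exp\{t(TG_v(v)+|v|_0)-Ct^2T\eps_n^2\}$. Take $t=\pm(T\eps_n^2)^{-1/2}$ and apply Markov's inequality. Since $T\eps_n^2=2^{Jd}\log T$,
\begin{equation}\label{virial}
TG_v(v)=-|v|_0+O_{\bP}\big(\sqrt T\eps_n\big)=-|v|_0+o_{\bP}(2^{Jd}).
\end{equation}

\emph{Step 3: the direction $A_v^{-1}1$.} Fix $r<s+d/2$ and put $\|g\|'=\|g\|_\infty+2^{-Jr}\|g\|_{C^r}$. By \eqref{tame}, this norm is submultiplicative for products and convolutions, up to a constant independent of $J$. On $D_n$, \eqref{wav} gives $\|v\|'\lesssim\eps_n$, and hence $y=\nu-\lambda$ has $\|y\|'\lesssim\eps_n$. Let
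\[\chi(\lambda)=(1-e^{-\Delta\lambda})/\Delta=p_v(I),\qquad\vartheta(\lambda)=\lambda-\chi(\lambda).\]
Then $\vartheta(1)\asymp\Delta$ and $\vartheta(\lambda)=\vartheta(1)+O(\Delta\eps_n)$. Since $\int y=0$, we have $\nu^{*i}=\lambda^i+y^{*i}$ for $i\ge1$. With errors measured in $\|\cdot\|'$, this gives
\[
Q_{-\Delta}(\nu)=\chi(\lambda)+y+O(\Delta\eps_n^2)=\nu-\vartheta(\lambda)+O(\Delta\eps_n^2).
\]
Now $\exp_*(-\Delta\nu)*Q_\Delta(\nu)=Q_{-\Delta}(\nu)$, so by \eqref{Ainv}
\[
A_v^{-1}1=e^{-v}Q_{-\Delta}(\nu)=1-\vartheta(\lambda)+\vartheta(\lambda)v+O(\Delta\eps_n^2).
\]
The remainder has $C^r$-norm $\lesssim\Delta2^{Jr}\eps_n^2=\beta_n2^{Jr}T^{-1/2}\log T$. This is $o(\beta_n)$, because $r<s+d/2$ and $2^{J(s+d/2)}\lesssim\sqrt T$. By \eqref{key}, Proposition \ref{prop:score}(a) and \eqref{virial},
\begin{equation}\label{mass}
\sqrt T(\mu_n-p_v)(I)=\chi(1)\sqrt TG_v(1)-\vartheta(1)\frac{|v|_0}{\sqrt T}+o_{\bP}(1+\beta_n).
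\end{equation}

\emph{Step 4: the intensity.} By \eqref{infl}, $\hat\lambda-\lambda_0=e^{\Delta\lambda_0}N_n(I)=O_{\bP}(T^{-1/2})$. By the mean value theorem,
\[
N_n(I)-(\mu_n-p_v)(I)=\chi(\lambda)-\chi(\lambda_0)=e^{-\Delta}(1+O(\eps_n))(\lambda-\lambda_0).
\]
With \eqref{mass} this proves \eqref{bias}, where $Y_n=-e^\Delta\chi(1)\sqrt TG_v(1)$, since $e^\Delta\vartheta(1)=(1-(1-\Delta)e^\Delta)/\Delta$. At $v=0$ we have $p_v=\chi(1)$ and $A_v1=1/\chi(1)$. Hence $\mathcal I_{v_0}(1)=e^{-\Delta}/\chi(1)+o(1)$, and Proposition \ref{prop:score}(b) gives the stated law of $Y_n$.

The middle term of \eqref{bias} is positive and of exact order $\beta_n$. Along a subsequence on which $\beta_n$ is bounded below, $\Pi(\lambda>\hat\lambda|X)$ therefore exceeds $1/2$ by a fixed amount, with probability tending to one. But \eqref{bvm} would force it to tend to $1/2$, since $\Sigma_n(1)=(e^{\Delta\lambda_0}-1)/\Delta\ge\lambda_0$. The last assertion follows from \eqref{bias} and $\sqrt T(\hat\lambda-\lambda_0)=O_{\bP}(1)$.\qed

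\section{Proof of Proposition \ref{prop:L2}}\label{sec:L2}

We first show that
\begin{equation}\label{stab}
\|v-v_0\|_2\lesssim\|p_v-p_0\|_2,\qquad v\in\Theta .
\end{equation}
Since $q_v=z_vp_v$ and $1/z_v=1-\Delta\int p_v$, we have $\|q_v-q_{v_0}\|_2\lesssim\|p_v-p_0\|_2$. This settles the canonical link.

For the logarithmic link, Fourier coefficients satisfy $\Delta\mathcal F(q_v-q_{v_0})=e^{\Delta\mathcal F\nu}-e^{\Delta\mathcal F\nu_0}$. At frequency zero this gives $|\lambda-\lambda_0|\le\|q_v-q_{v_0}\|_2$. If $\Delta|\lambda-\lambda_0|>\gamma$, then \eqref{stab} holds because $\Theta$ is bounded. Otherwise $\Delta|\mathcal F(\nu-\nu_0)|\le\Delta(\lambda+\lambda_0)\le2\pi-\gamma$. We have $|e^z-1|\gtrsim|z|$ for $|z|\le2\pi-\gamma$, and $|e^{\Delta\mathcal F\nu_0}|\ge e^{-\pi}$. Parseval's identity gives $\|\nu-\nu_0\|_2\lesssim\|q_v-q_{v_0}\|_2$, and \eqref{stab} follows.

Next we bound the normalising constant. Consider the set of $v$ with $|\theta_{lk}-\theta^0_{lk}|\le T^{-2}$ for $l<J$ and $\theta_{lk}=0$ for $l\ge J$. Its prior mass is at least
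\[(cT^{-\kappa-2})^{2^{Jd}}(1-T^{-\kappa})^T\ge e^{-CT\eps_n^2}.\]
On it $\|v-v_*\|_\infty\le1/T$, so $\ell_n(v)\ge\ell_n(v_*)-C$ by \eqref{curv}. The $\chi^2$-divergence of $P_{v_0}$ from $P_{v_*}$ is $\lesssim\Delta\|v_*-v_0\|_\infty^2$, so $Ee^{\ell_n(v_0)-\ell_n(v_*)}\le e^{CT\eps_n^2}$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{denom}
\int e^{\ell_n(v)-\ell_n(v_0)}\,d\Pi(v)\ge e^{-C'T\eps_n^2}.
\end{equation}

We finish with the square root device of Walker \cite{W04}. Split each $[-Ba_l,Ba_l]$ into $\{0\}$ and $O(T^2)$ intervals of length at most $T^{-2}$. The products of these sets partition $\Theta_n$ into cells $\Theta^i$ of diameter at most $1/T$ in supremum norm. By the Cauchy--Schwarz inequality in each coordinate, and since $\kappa\ge4$,
\[
\sum_i\Pi(\Theta^i)^{1/2}\le(CT)^{2^{J_0d}}\big(1+CT^{1-\kappa/2}\big)^T\le e^{CT\eps_n^2}.
\]
Suppose $\Theta^i$ contains a point $v_i$ with $\|v_i-v_0\|_2>M'\eps_n$. On $\Omega_n$ and the event \eqref{denom},
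\[
\Pi(\Theta^i|X)\le\Pi(\Theta^i|X)^{1/2}\lesssim e^{C'T\eps_n^2/2}\,\Pi(\Theta^i)^{1/2}\,e^{(\ell_n(v_i)-\ell_n(v_0))/2}.
\]
The expectation of the last factor is the $n$-th power of a Hellinger affinity. By \eqref{stab} it is at most
\[\exp\Big\{-\frac T2\int\big(\sqrt{p_{v_i}}-\sqrt{p_0}\big)^2\Big\}\le e^{-cM'^2T\eps_n^2}.\]
Sum over these cells and take $M'$ large.\qed

\section{Proof of Proposition \ref{prop:diag}}\label{sec:diag}

Of the truth we use only $v_0\in\Theta$, so all constants are structural. Write $\psi=\psi_{lk}$ and
\[
G_v(\psi)=N_n(A_{v_*}\psi)+N_n\big((A_v-A_{v_*})\psi\big)-\int(p_v-p_0)A_v\psi .
\]
The first term is $O(\tau)$ by \eqref{N3}.

\emph{The second term.} Let $g\in C^1$ vanish outside a cube $U'$ of side at least $2^{-J_1}$. On each dyadic cube of side $2^{-J_2}$ its oscillation is $\lesssim\eta\|g\|_\nabla$. Replacing $g$ by a constant on each such cube meeting $U'$, and using \eqref{N1} and \eqref{N2}, we get
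\begin{equation}\label{disc}
|N_n(g)|\lesssim\eta\,|U'|\,\|g\|_\nabla .
\end{equation}
The set $\Theta_n$ is bounded for $\|\cdot\|_\nabla$, and $\|v-v_*\|_\nabla\lesssim\rho(v)$. By \eqref{A}, \eqref{tame} and the Lipschitz property of \eqref{list}, we can write $(A_v-A_{v_*})\psi=g_1+g_2$, where $g_1$ is supported in $I_{lk}$ and
\[
\|g_1\|_\nabla\lesssim2^{ld/2}\rho(v),\qquad\|g_2\|_\nabla\lesssim\|\psi\|_1\rho(v)\lesssim2^{-ld/2}\rho(v).
\]
Apply \eqref{disc} with $U'=I_{lk}$ and $U'=I$. The second term is $\lesssim\eta2^{-ld/2}\rho(v)$, and $\eta\lesssim\bl^{-2}$ for $l<J_1$.

\emph{The third term.} Put $u=v-v_0$ and $y=(p_v-p_0)/q_v$. By \eqref{A},
\[
\int(p_v-p_0)A_v\psi=\int\psi f_v\big\{y+\sigma\,q_v(-\cdot)*y\big\},
\]
and
\[
p_v-p_0=\frac{f_v-f_{v_0}}{z_v}+\frac{\sigma(b_v-b_{v_0})}{z_v}+q_{v_0}\Big(\frac1{z_v}-\frac1{z_{v_0}}\Big).
\]
For $j\ge2$ we have $f_v^{*j}-f_{v_0}^{*j}=(f_v-f_{v_0})*\sum_{i=0}^{j-1}f_v^{*i}*f_{v_0}^{*(j-1-i)}$. Each summand contains a factor that is bounded for $\|\cdot\|_\omega$. Hence $\|b_v-b_{v_0}\|_\omega\lesssim\|u\|_\infty$. The same bound holds for $q_v(-\cdot)*y$ and for $q_{v_0}(1/z_v-1/z_{v_0})$. Therefore
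\[
\int(p_v-p_0)A_v\psi=\int\psi\,(g_3u+g_4),\qquad g_3=\frac{f_v}{z_vq_v}\int_0^1e^{v_0+tu}\,dt,
\]
where $g_3\ge c$, $\|g_3\|_\omega\le C$ and $\|g_4\|_\omega\lesssim\|u\|_\infty$. Pick $x\in I_{lk}$ and put $m=g_3(x)$. Since $\int\psi=0$ for $l\ge0$,
\[
\int\psi\,(g_3u+g_4)-m(\theta_{lk}-\theta^0_{lk})=\int\psi\,\big\{(g_3-g_3(x))u+g_4-g_4(x)\big\}.
\]
On $I_{lk}$ the expression in braces is $O(\bl^{-2}\|u\|_\infty)$, and $\|\psi\|_1\lesssim2^{-ld/2}$. This completes the proof.\qed

\section{Proof of Lemma \ref{lem:atoms}}\label{sec:atoms}

(a) Up to constant factors, $\psi_{lk}$ is an $l$-atom and $g/\|g\|_{C^r}$ is a $(-1)$-atom. This gives the first two bounds. Translates of $l$-atoms are $l$-atoms, so $\|\xi*\mu\|_{n,r}\le|\xi|(I)\|\mu\|_{n,r}$. For the remaining part of $\Lambda_\xi\mu$, use $\sqrt T|\mu(I)|\lesssim\|\mu\|_{n,r}$ and the fact that atoms are bounded in $L^1$.

(b) Let $\phi$ be an $l$-atom with $l<J_3$. Its support meets $O(1)$ of the cubes $I_{jk}$ if $j\le l$, and $O(2^{(j-l)d})$ of them if $j>l$. By $\|\phi\|_1\lesssim2^{-ld/2}$ and \eqref{wav},
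\[
\sum_k|\langle\phi,\psi_{jk}\rangle|\lesssim\begin{cases}2^{-(l-j)d/2},&j\le l,\\2^{-(j-l)(r-d/2)},&j>l.\end{cases}
\]
As $r>d/2$, summation over $j<J_3$ gives $|\mu(K_{J_3}\phi)|\lesssim K\sqrt{\bl/T}$.

The function $\phi-K_{J_3}\phi$ is supported in a cube of side $O(2^{-l})$ and is bounded by $C2^{-J_3r}2^{l(r+d/2)}$. The assumption on $|\mu|$, and $2^{-J_3d}\asymp J_3/T$, give
\[
|\mu(\phi-K_{J_3}\phi)|\lesssim K2^{-J_3d/2}\,2^{-(J_3-l)(r-d/2)}\lesssim K\sqrt{J_3/T}\;2^{-(J_3-l)(r-d/2)}\lesssim K\sqrt{\bl/T}.
\]
Adding the two bounds proves the lemma.\qed

\end{document}
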